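# Quantum advantage under local differential privacy is undecidable for ternary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\varepsilon>0$. A private mechanism for $n$-ary data is a tuple $(\rho_x)_{x=1}^n$ of density matrices with $\rho_x\le e^\varepsilon\rho_{x'}$ for all $x,x'$. It is classical if all $\rho_x$ are diagonal. Quantum mechanisms never outperform classical ones for $n=2$, and they sometimes do for $n=3$. We show that no algorithm can tell when they do. For rational $e^\varepsilon$, we turn each Turing machine into a guessing problem with quantum side information and $n=3$. In this problem, binary randomized response is an optimal classical mechanism, and some quantum mechanism is strictly better if and only if the machine halts. If $n$ may grow, undecidability holds with classical side information. We also show that no algorithm approximates, within a certain constant factor, the optimal Holevo information or the optimal error exponents for testing classical hypotheses. Consequently, the output dimension of near-optimal quantum mechanisms has no computable bound.

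## 1. Introduction

A data provider who does not trust an analyst can randomize her data before releasing them. More randomization protects her better and leaves the analyst less to learn. For classical randomization, the best compromise is often the solution of a finite linear program. This paper asks whether the best compromise can still be found when the provider may release a quantum state.

**Private mechanisms.**—Throughout, $\varepsilon>0$ and $\lambda=e^\varepsilon$. All Hilbert spaces are finite-dimensional.

**Definition 1.1** ([1, 2]). A *mechanism* on $n$ letters is a tuple $\rho=(\rho_x)_{x=1}^n$ of density matrices on a common space such that $\rho_x\le\lambda\rho_{x'}$ for all $x,x'$. The set of mechanisms of all dimensions is $\mathrm{CQ}_n(\varepsilon)$. The *classical* mechanisms, in which all $\rho_x$ are diagonal, form the subset $\mathrm C_n(\varepsilon)$.

**Optimization problems.**—For an objective function $\Phi$, put
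$$S_n^{\mathrm C}(\varepsilon;\Phi)=\sup_{\rho\in\mathrm C_n(\varepsilon)}\Phi(\rho),\qquad S_n^{\mathrm{CQ}}(\varepsilon;\Phi)=\sup_{\rho\in\mathrm{CQ}_n(\varepsilon)}\Phi(\rho).$$
There is a *quantum advantage* if the second value exceeds the first. We consider only functions $\Phi$ that cannot increase when a completely positive and trace-preserving (CPTP) map is applied to all $\rho_x$.

Kairouz, Oh and Viswanath [3] reduced the classical problem to a linear program with $2^n$ variables whenever $\Phi$ is a sum, over the outputs, of a sublinear function. They also showed that $n$ outputs suffice.

For $n=2$ there is never a quantum advantage [1, 2]. Yoshida [2] found an advantage for every $n\ge3$, and proposed determining the extreme mechanisms in each dimension. Nam et al. [4] found an advantage in hypothesis testing. Yoshida [5] then determined the quantum optimum of symmetric objective functions to leading order as $\varepsilon\to0$.

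These results leave two general questions. Is there a criterion for quantum advantage? Is there a quantum counterpart of the finite reduction in [3]? We answer both in the negative.

**Guessing problems.**—Suppose that the analyst wants to guess a random variable $V$ correlated with the private datum $X$. He has the released state and some side information, which the provider cannot access.

**Definition 1.2.** A *guessing problem* on $n$ letters is a finite family $T=(T_{v,x})$, $1\le x\le n$, of positive semi-definite matrices of a common order, with rational entries and total trace one. Its objective function is
$$\Phi_T(\rho)=\max_{(M_v)\text{ POVM}}\ \sum_{v,x}\operatorname{Tr}M_v(T_{v,x}\otimes\rho_x).$$
The problem is *classical* if all $T_{v,x}$ are diagonal.

Here $\operatorname{Tr}T_{v,x}$ is the probability of $(V,X)=(v,x)$, and $T_{v,x}$, once normalized, is the state of the side information. Thus $\Phi_T$ is the probability of a correct guess. On classical mechanisms it has the form treated in [3]. Hence $S_3^{\mathrm C}(\varepsilon;\Phi_T)$ is the value of a linear program with eight variables.

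**Main results.**—The following is our main theorem.

**Theorem 1.3.** *Let $e^\varepsilon$ be rational. There is an algorithm that converts a Turing machine into a guessing problem $T$ on three letters and a rational number $r>0$ with the following properties.*

1. *The value $S_3^{\mathrm C}(\varepsilon;\Phi_T)$ is attained by the binary randomized response*
$$\rho_1=\rho_2=\frac{\operatorname{diag}(1,\lambda)}{\lambda+1},\qquad\rho_3=\frac{\operatorname{diag}(\lambda,1)}{\lambda+1}.$$
2. *If the machine halts, then $S_3^{\mathrm{CQ}}(\varepsilon;\Phi_T)\ge S_3^{\mathrm C}(\varepsilon;\Phi_T)+r$.*
3. *If it does not halt, then $S_3^{\mathrm{CQ}}(\varepsilon;\Phi_T)=S_3^{\mathrm C}(\varepsilon;\Phi_T)$.*

Adding letters of probability zero gives the same conclusion for larger alphabets. Therefore the existence of a quantum advantage is trivial to decide for $n=2$ and undecidable for every $n\ge3$. Moreover, no family of blocks of bounded dimension can replace the eight classical patterns.

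**Corollary 1.4.** *Let $e^\varepsilon$ be rational, and let $f$ be a computable integer-valued function of a guessing problem. Some guessing problem $T$ on three letters has a quantum advantage, although no block-diagonal mechanism with blocks of order at most $f(T)$ beats the classical optimum.*

Quantum side information is unnecessary if the alphabet may grow.

**Theorem 1.5.** *Let $e^\varepsilon$ be rational. Given $n$ and a classical guessing problem $T$ on $n$ letters, it is undecidable whether $S_n^{\mathrm{CQ}}(\varepsilon;\Phi_T)>S_n^{\mathrm C}(\varepsilon;\Phi_T)$.*

Section 2 states a further theorem, which concerns entropic objective functions and uses no side information.

**Relation to existing studies.**—Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [6] and its refinement for graph coloring [7]. The difficulty in Theorem 1.3 is that a nonlocal game involves arbitrarily many measurements, whereas we have three matrices and six fixed inequalities. We store a whole strategy in a small off-diagonal perturbation of ternary randomized response. A linear dependence among the six inequalities then lets us verify the stored strategy.

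Packing many operators into a few block matrices, with distinct scalars as addresses, is an old idea in representation theory; see [8]. We also use twirling to replace a quantum output by a guess, as in the comparison of statistical models [9], and the spectral cut-off argument of Connes [10], as applied to games by Vidick [11].

Some classical problems of optimal private channel design are NP-hard [12]. Dimension bounds for auxiliary quantum systems without a privacy constraint were studied in [13], and a strict dimension hierarchy on three letters was recently obtained in [14]. These works do not treat the quantum optimization considered here.

## 2. Another main result

For $z\in\mathbb R^n$, write $\rho_z=\sum_xz(x)\rho_x$. Let $\mathbf P=(P_v)$ be a finite list of probability vectors in $\mathbb Q^n$, with arithmetic mean $\bar P$. We consider
$$\operatorname*{avg}_vD(\rho_{P_v}\|\rho_{\bar P}),\qquad\min_vD(\rho_{P_v}\|\rho_{\bar P}),\qquad\min_{v\ne v'}C(\rho_{P_v},\rho_{P_{v'}}).\tag{2.1}$$
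Here $D$ is the quantum relative entropy, and $C(\sigma,\sigma')=-\log\min_{0\le s\le1}\operatorname{Tr}\sigma^s\sigma'^{\,1-s}$ is the Chernoff information. The first quantity is the Holevo information about a uniformly chosen hypothesis. The other two are the asymmetric and symmetric error exponents studied in [4, 5].

**Theorem 2.1.** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. For each of the three objective functions $\Phi_{\mathbf P}$ in (2.1), an algorithm converts a Turing machine into $n$, $\mathbf P$ and a rational number $r>0$ such that*

- *$S_n^{\mathrm{CQ}}(\varepsilon;\Phi_{\mathbf P})\ge r$ if the machine halts;*
- *$S_n^{\mathrm{CQ}}(\varepsilon;\Phi_{\mathbf P})\le(1-\gamma)r$ otherwise.*

**Corollary 2.2.** *Let $e^\varepsilon$ be rational. There is no computable function $d(n)$ such that, for every $\mathbf P$, some mechanism of dimension $d(n)$ achieves the fraction $1-\gamma/2$ of the optimal Holevo information.*

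For classical mechanisms, $d(n)=n$ achieves the classical optimum exactly [3].

## 3. Proof of Theorem 1.3

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. We use $\|X^*Y\|_1\le\|X\|_2\|Y\|_2$ and the Powers–Størmer inequality [15], which states that $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for $A,B\ge0$.

**Games.**—A *game* consists of a finite set $Q$ of questions, a set $A=\{1,\dots,m\}$ of answers partitioned into non-empty sets $A_u$ ($u\in Q$), and a symmetric relation $\perp$ on $A$, called *conflict*. Distinct answers to the same question always conflict. A *perfect strategy* is a family of orthogonal projections $M_\alpha$ on some $\mathbb C^d$ such that $\sum_{\alpha\in A_u}M_\alpha=I$ for all $u$, and $M_\alpha M_\beta=0$ whenever $\alpha\perp\beta$.

**Theorem 3.1** (Ji et al. [6]). *An algorithm converts a Turing machine into a game with the following properties. If the machine halts, the game has a perfect strategy. Otherwise, all density matrices $\sigma$ and POVMs $(M_\alpha)_{\alpha\in A_u}$ satisfy*
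$$\sum_{(\alpha,\beta):\,\alpha\perp\beta}\operatorname{Tr}\sigma^{1/2}M_\alpha\sigma^{1/2}M_\beta\ge1/2.\tag{3.1}$$

This is $\mathrm{MIP}^*=\mathrm{RE}$ for synchronous games, with rejected pairs of answers declared to conflict. The left side of (3.1) is at least the losing probability of two players who measure $M$ and $M^\top$ on the canonical purification of $\sigma$.

Fix a machine and its game. We first give a sufficient condition for halting.

**Lemma 3.2.** *Put $\xi=10^{-4}m^{-8}$. Suppose that matrices $\sigma\ge0$ and $\Xi_\alpha$ satisfy $\sum_\alpha\|\Xi_\alpha\|_2^2\ge1$ and*
$$\Big\|\sigma-\sum_{\alpha\in A_u}\Xi_\alpha\Xi_\alpha^*\Big\|_1\le\xi\quad(u\in Q),\qquad\|\Xi_\alpha^*\Xi_\beta\|_1\le\xi\quad(\alpha\perp\beta).\tag{3.2}$$
*Then the machine halts.*

*Proof.* By scaling down, assume that $\sum_\alpha\|\Xi_\alpha\|_2^2=1$. Put $R_\alpha=(\Xi_\alpha\Xi_\alpha^*)^{1/2}$. Then $\|R_\alpha R_\beta\|_1=\|\Xi_\alpha^*\Xi_\beta\|_1$.

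Fix $u$, and let $R$ be the block column $(R_\alpha)_{\alpha\in A_u}$. Write $R=V\sigma_u^{1/2}$, where $\sigma_u=R^*R$ and $V$ is an isometry with blocks $V_\alpha$. The matrices $M_\alpha=V_\alpha^*V_\alpha$ form a POVM, the square-root measurement.

We have $(RR^*)^{1/2}=RV^*$ and $\|RR^*-\operatorname{diag}(R_\alpha^2)\|_1\le m^2\xi$. Thus $\|RV^*-\operatorname{diag}(R_\alpha)\|_2\le m\sqrt\xi$. Multiplying by $V$ on the right gives $\|R_\alpha-R_\alpha V_\alpha\|_2\le m\sqrt\xi$. Since $R_\alpha V_\alpha=\sigma_u^{1/2}M_\alpha$ and $\|\sigma^{1/2}-\sigma_u^{1/2}\|_2\le\sqrt\xi$, we obtain
$$\|\sigma^{1/2}M_\alpha-R_\alpha\|_2\le2m\sqrt\xi.$$
Hence the sum in (3.1) is at most $m^2(\xi+4m\sqrt\xi+4m^2\xi)\le1/(20m)$. On the other hand, $\operatorname{Tr}\sigma\ge1/m-\xi$. Therefore $\sigma/\operatorname{Tr}\sigma$ violates (3.1). ∎

**Scores.**—Next we describe a convenient way to specify guessing problems. Fix an integer $N$ and disjoint finite non-empty sets $B_u$ ($u\in Q$) of *labels*. A *response* on $\mathbb C^d$ assigns to each label $y$ matrices $W^y_1,\dots,W^y_N$ of a common size, with $d$ rows, such that
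$$\sum_{y\in B_u}\sum_{i=1}^NW_i^y(W_i^y)^*=I\qquad(u\in Q).\tag{3.3}$$
Write $Z[W]=\operatorname{Tr}W^*ZW$. A *score* is a rational linear combination of terms $\rho_x[\sum_ic_iW_i^y]$ with rational $c_i$. The next lemma is proved in the Appendix.

**Lemma 3.3.** *From a score, one can compute a guessing problem $T$ and rational numbers $c_0$ and $c_1>0$ such that, for every mechanism $\rho$,*
$$\Phi_T(\rho)=c_0+c_1\cdot(\text{the maximum score of a response to }\rho).$$
*If $N=1$, then $T$ is classical.*

We also evaluate scores on *unnormalized mechanisms*. These are tuples of positive semi-definite matrices with $\rho_x\le\lambda\rho_{x'}$ and arbitrary traces. The maximum score is additive under direct sums, because responses can be restricted to the blocks and assembled from them. We always write
$$Z_{xx'}=\lambda\rho_{x'}-\rho_x\ge0.$$

**Construction.**—Now let $n=3$ and $N=3m+1$. We index the matrices $W_i^y$ by the *nodes* $h$ and $s_k,r_k,l_k$ ($1\le k\le m$). Each node $i$ has a *type* $a(i)$:
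$$a(s_k)=1,\qquad a(r_k)=2,\qquad a(h)=a(l_k)=3.$$
Define symmetric weights by
$$t(h,s_k)=1,\qquad t(s_k,r_k)=k,\qquad t(r_k,l_k)=1,$$
with all other weights zero. This is a tree with center $h$ and one leg for each answer.

For an answer $\alpha$, let $t_\alpha$ agree with $t$, except that $t_\alpha(r_k,l_k)=0$ when $k\perp\alpha$. Only this ordered pair is changed. The nodes *tested by $\alpha$* are all nodes except the $l_k$ with $k\ne\alpha$. Put
$$W^\alpha_{i\to b}=\sum_{j:\,a(j)=b}t_\alpha(i,j)W_j^\alpha.$$

Let $B_u=A_u\cup\{(u,3),(u,4)\}$. The two extra labels allow the analyst to abstain from the game. For these labels, $W^{u,3}$ and $W^{u,4}$ denote the block rows formed by their $N$ matrices. Put
$$\omega=\rho_1+\rho_2+\rho_3,\qquad Z_a=\sum_{b\ne a}Z_{ab}\quad(a=1,2,3),\qquad Z_4=Z_{13}+Z_{23}.$$
For a small rational $\eta>0$ and $\delta=\eta^2$, our score is
$$\begin{aligned}&2N\sum_\alpha\omega[W^\alpha_{s_1}]-\sum_{\alpha,i}\omega[W_i^\alpha]\\&-\eta^{-1}\Big(\sum_{\alpha,i}Z_{a(i)}[W_i^\alpha]+\sum_u\big(Z_3[W^{u,3}]+Z_4[W^{u,4}]\big)\Big)\\&-\eta^{-5}\sum_\alpha\ \sum_{i\text{ tested by }\alpha}\ \sum_{b\ne a(i)}Z_{a(i)b}\big[W_i^\alpha-\delta W^\alpha_{i\to b}\big].\end{aligned}\tag{3.4}$$

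In this section and the next, all implied constants and all thresholds for $\eta$ are computable from $m$ and $\lambda$. None depends on a dimension.

**Lemma 3.4.** *For sufficiently small $\eta$, there is a computable rational $r_0>0$ with the following property. If the game has a perfect strategy, then some mechanism has a response with score at least $r_0$.*

*Proof.* Let $(M_\alpha)$ be a perfect strategy on $\mathbb C^d$. Put $\mathcal H=\bigoplus_i\mathcal H_i$, where $\mathcal H_{l_k}$ is the range of $M_k$ and every other summand is $\mathbb C^d$. Let $J_i:\mathbb C^d\to\mathcal H$ be the inclusion of $\mathcal H_i$, preceded by $M_k$ if $i=l_k$. Define
$$W_i^\alpha=J_iM_\alpha,\qquad W^{u,3}=W^{u,4}=0.$$
This is a response, since $\sum_iJ_iJ_i^*=I$.

Let $\Pi_a$ be the projection onto the summands of type $a$. Put $F=\sum_{i,j}t(i,j)J_jJ_i^*$ and $F_{ba}=\Pi_bF\Pi_a$. If $i$ is tested by $\alpha$, then $J_i^*J_iM_\alpha=M_\alpha$. Also, $J_{l_k}M_\alpha=0$ when $k\perp\alpha$. Hence every node $i$ of type $a$ tested by $\alpha$ satisfies
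$$W^\alpha_{i\to b}=F_{ba}W_i^\alpha.\tag{3.5}$$

Let $w_{ab}(x)$ be $\lambda$ if $x\in\{a,b\}$, and $1$ otherwise. For a constant $K\ge0$, define Hermitian matrices $\rho_x$ by
$$d\,\rho_x=(1+K\delta^3)I+(\lambda-1)\Pi_x+\delta\,\frac{\lambda+1}{\lambda}\sum_{a\ne b}w_{ab}(x)F_{ba}+\delta^2\,\frac{\lambda^2-1}{\lambda}\sum_{a\ne x}F_{ax}F_{xa}.$$
Let $\{a,b,c\}=\{1,2,3\}$ and $\mu=\lambda^2-1$. With the types ordered as $a,b,c$, a direct calculation gives
$$d\,Z_{ab}=\begin{pmatrix}\delta^2\mu F_{ab}F_{ba}&\delta\mu F_{ab}&0\\\delta\mu F_{ba}&\mu I+O(\delta)&O(\delta)\\0&O(\delta)&(\lambda-1)I+O(\delta)\end{pmatrix}+(\lambda-1)K\delta^3I,\tag{3.6}$$
where the errors are in operator norm and do not depend on $K$. The lower right $2\times2$ corner of the block matrix is positive definite, and its Schur complement is $O(\delta^3)$. Thus some $K=O(1)$ makes all six $Z_{ab}$ positive semi-definite. Since $\mu\rho_a=\lambda Z_{ba}+Z_{ab}$, the tuple $\rho$ is an unnormalized mechanism.

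We have $\|W_i^\alpha\|_2^2\le d$. Hence (3.6) gives $Z_{a(i)}[W_i^\alpha]=O(\delta^2)$. By (3.5) and (3.6), the contributions of order $\delta^2$ cancel in each term $Z_{ab}[W_i^\alpha-\delta W^\alpha_{i\to b}]$, leaving $O(\delta^3)$. Finally, $d\,\omega=(\lambda+2)I+O(\delta)$. The score is therefore at least
$$N(\lambda+2)|Q|-O(\eta).$$

It remains to normalize. Since $\Pi_1$ and $\Pi_2$ have equal rank, $\operatorname{Tr}\rho_1-\operatorname{Tr}\rho_2=O(\delta^2)$. Equalize these two traces by appending a one-dimensional block, namely an $O(\delta^2)$ multiple of $(\lambda,1,1)$ or $(1,\lambda,1)$. Use the labels $(u,3)$ on this block. This costs $O(\eta^3)$, so the score is still at least $1$.

The traces are now $(\tau,\tau,\tau')$ with $\tau,\tau'=O(1)$. For a sufficiently small computable $r_0>0$, the vector $(1,1,1)-r_0(\tau,\tau,\tau')$ is a non-negative combination of $(1,1,\lambda)$ and $(\lambda,\lambda,1)$. Multiply the tuple by $r_0$ and append these two blocks. Since $Z_3$ vanishes on the first and $Z_4$ on the second, abstaining on them costs nothing. ∎

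**Lemma 3.5.** *Let $\eta$ be sufficiently small. If an unnormalized mechanism has a response with positive score, then the machine halts, and $\rho_1,\rho_2,\rho_3$ do not all commute.*

*Proof.* Only the first term of (3.4) can be positive. Scale $\rho$ so that $\sum_\alpha\omega[W^\alpha_{s_1}]=1$. Then each of the three subtracted expressions is less than $2N$.

On the support of $\omega$, put
$$L_x=\omega^{-1/2}\rho_x\omega^{-1/2},\qquad K_{ab}=\lambda L_b-L_a.$$
For each matrix $W$ above, write $X=\omega^{1/2}W$, with the same indices. We have $\sum_xL_x=I$ and $0\le K_{ab}\le\lambda I$. Hence
$$\|K_{ab}X\|_2^2\le\lambda Z_{ab}[W],\qquad\|X_i^\alpha\|_2=O(1).$$
Below, $\approx$ denotes equality up to $O(\sqrt\eta)$. The error is measured in $\|\cdot\|_2$ for expressions linear in the $X$'s, and in $\|\cdot\|_1$ for quadratic expressions.

*Step 1: nodes of different types are nearly orthogonal.* Let $p_a$ be the probability vector with entry $\lambda/(\lambda+2)$ at $a$ and $1/(\lambda+2)$ elsewhere. The two forms $\lambda v_b-v_a$ ($b\ne a$) span the linear forms on $\mathbb R^3$ that vanish at $p_a$. Hence $L_x-p_a(x)I$ is a linear combination of the two matrices $K_{ab}$. The second line of (3.4) gives
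$$L_xX_i^\alpha\approx p_{a(i)}(x)X_i^\alpha.\tag{3.7}$$
Put $\theta=(\lambda-1)/(\lambda+2)$ and $\Theta=(L_1-L_2)/\theta$. Then $\Theta X_i^\alpha$ is approximately $X_i^\alpha$, $-X_i^\alpha$ or $0$, according as $a(i)$ is $1$, $2$ or $3$. Since $\Theta$ is Hermitian, for all $\alpha,\beta$ we have
$$(X_i^\alpha)^*X_j^\beta\approx0\qquad\text{if }a(i)\ne a(j).\tag{3.8}$$

*Step 2: an exchange relation.* Let $i$ have type $a$ and be tested by $\alpha$, and let $b\ne a$. The last line of (3.4) gives $\|K_{ab}(X_i^\alpha-\delta X^\alpha_{i\to b})\|_2=O(\eta^{5/2})$. Dividing by $\delta$ and using (3.7), we obtain
$$\delta^{-1}K_{ab}X_i^\alpha\approx(\lambda+1)\theta\,X^\alpha_{i\to b}.\tag{3.9}$$
Let $j$ have type $b$ and be tested by $\beta$, and let $c$ be the third type. The privacy constraints satisfy the identity
$$K_{ab}-K_{ba}=(\lambda+1)(K_{ac}-K_{bc}).$$
Multiply it by $\delta^{-1}(X_i^\alpha)^*$ on the left and by $X_j^\beta$ on the right. Apply (3.9), letting $K_{ab},K_{ac}$ act on $X_i^\alpha$ and $K_{ba},K_{bc}$ on $X_j^\beta$. Both terms on the right side are $\approx0$ by (3.8). Thus
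$$(X^\alpha_{i\to b})^*X_j^\beta\approx(X_i^\alpha)^*X^\beta_{j\to a}.\tag{3.10}$$

*Step 3: conflicting answers are nearly orthogonal.* Fix $\alpha,\beta$ and abbreviate $\langle i,j\rangle=(X_i^\alpha)^*X_j^\beta$. Taking $(i,j)=(s_k,r_{k'})$ and $(r_k,s_{k'})$ in (3.10) gives
$$k\langle r_k,r_{k'}\rangle\approx k'\langle s_k,s_{k'}\rangle,\qquad k\langle s_k,s_{k'}\rangle\approx k'\langle r_k,r_{k'}\rangle.$$
If $k\ne k'$, both brackets are therefore $\approx0$. If $k=k'$, they are approximately equal. Taking $(i,j)=(h,s_k)$ gives $\sum_{k'}\langle s_{k'},s_k\rangle\approx\langle h,h\rangle$. Hence
$$\langle s_k,s_k\rangle\approx\langle r_k,r_k\rangle\approx\langle h,h\rangle\qquad(1\le k\le m).\tag{3.11}$$

Suppose that $\alpha\perp\beta$. The node $l_\beta$ is tested by $\beta$, and $X^\alpha_{r_\beta\to3}=0$. So (3.10) with $(i,j)=(r_\beta,l_\beta)$ gives $\langle r_\beta,r_\beta\rangle\approx0$. Thus all brackets in (3.11) are $\approx0$.

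Let $\Xi_\alpha$ be the block row of the matrices $X_i^\alpha$ of types 1 and 2. Together with (3.8), the above estimates show that $\Xi_\alpha^*\Xi_\beta\approx0$ whenever $\alpha\perp\beta$.

*Step 4: all questions share one state.* We have
$$L_1-L_2=(K_{31}-K_{32})/\lambda=K_{23}-K_{13}.$$
Hence $\Theta X^{u,3}\approx0$ and $\Theta X^{u,4}\approx0$. This requires no bound on $X^{u,3}$ or $X^{u,4}$ themselves. Multiply (3.3) by $\Theta\omega^{1/2}$ on the left and by its adjoint on the right. Step 1 yields
$$\Theta\omega\Theta\approx\sum_{\alpha\in A_u}\Xi_\alpha\Xi_\alpha^*\qquad(u\in Q).$$
For small $\eta$, Lemma 3.2 applies with $\sigma=\Theta\omega\Theta$. Thus the machine halts.

*Step 5: the states do not commute.* If they did, then $K_{12}K_{13}=K_{13}K_{12}$. Apply both sides to $\delta^{-1}X^\alpha_{s_1}$. By (3.9) and (3.7), we get $X_h^\alpha\approx X_{r_1}^\alpha$. Then (3.8) and (3.11), with $\beta=\alpha$, give $\|X^\alpha_{s_1}\|_2^2=O(\sqrt\eta)$ for every $\alpha$. This contradicts the normalization when $\eta$ is small. ∎

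*Proof of Theorem 1.3.* Compute an $\eta$ for which Lemmas 3.4 and 3.5 hold, and apply Lemma 3.3 to (3.4). The stated binary randomized response has blocks proportional to $(1,1,\lambda)$ and $(\lambda,\lambda,1)$, so it achieves score zero by abstaining. By Lemma 3.5, no classical mechanism has positive score. This proves property 1. Lemma 3.4 gives property 2 with $r=c_1r_0$, and Lemma 3.5 gives property 3. ∎

*Proof of Corollary 1.4.* Suppose that the assertion fails for $f$. By additivity and Lemma 3.5, the machine halts if and only if some unnormalized mechanism of dimension at most $f(T)$ has positive score. In terms of the matrices $G^y$ of the Appendix, this is a first-order statement over the reals with rational coefficients. It is decidable by Tarski's theorem, a contradiction. ∎

## 4. Proof of Theorem 1.5

Take the game of Theorem 3.1. The letters are its answers and three further symbols $\mathsf a,\mathsf b,\mathsf c$. Let $N=1$ and $B_u=A_u\cup\{(u,1),(u,2),(u,3)\}$. Define
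$$Z^\alpha=Z_{\mathsf{ba}}+Z_{\mathsf{ca}}+Z_{\alpha\mathsf a}+\sum_{\beta\perp\alpha}Z_{\mathsf b\beta},$$
$$Z^{u,1}=Z_{\mathsf{ba}}+Z_{\mathsf{bc}},\qquad Z^{u,2}=Z_{\mathsf{ab}}+Z_{\mathsf{cb}},\qquad Z^{u,3}=Z_{\mathsf{ac}}.$$
The score is $\sum_\alpha\rho_{\mathsf a}[W^\alpha]-\eta^{-1}\sum_yZ^y[W^y]$, where $y$ runs over all labels. Lemma 3.3 turns it into a classical guessing problem. Binary randomized response to the question "is $x=\mathsf b$?" achieves score zero with the labels $(u,1)$ and $(u,2)$.

First, let $(M_\alpha)$ be a perfect strategy on $\mathbb C^d$. Put $L_{\mathsf a}=I$, $L_{\mathsf b}=L_{\mathsf c}=\lambda I$ and $L_\alpha=I+(\lambda-1)M_\alpha$. Since $I\le L_x\le\lambda I$, the states
$$\rho_x=\frac1{\lambda+1}\Big(\frac{L_x}d\oplus\Big(\lambda+1-\frac{\operatorname{Tr}L_x}d\Big)\Big)$$
form a mechanism. The response $W^\alpha=M_\alpha\oplus0$, $W^{u,3}=0\oplus1$, with the other matrices zero, incurs no penalty and has positive score.

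Conversely, suppose that an unnormalized mechanism has positive score. Define $L_x$ and $X^y$ as in Lemma 3.5, now with $\omega=\rho_{\mathsf a}$, and scale so that $\sum_\alpha\|X^\alpha\|_2^2=1$. The penalties give
$$L_{\mathsf b}X^\alpha\approx L_{\mathsf c}X^\alpha\approx L_\alpha X^\alpha\approx\lambda X^\alpha,\qquad L_\beta X^\alpha\approx X^\alpha\quad(\beta\perp\alpha).$$
Evaluating $(X^\alpha)^*L_\beta X^\beta$ in two ways gives $(X^\alpha)^*X^\beta\approx0$ for $\alpha\perp\beta$. The penalties also give $(L_{\mathsf c}-I)X^{u,k}\approx0$ for $k=1,2$, and $(\lambda L_{\mathsf c}-I)X^{u,3}\approx0$. Thus
$$\Theta=\frac{(L_{\mathsf c}-I)(\lambda L_{\mathsf c}-I)}{(\lambda-1)(\lambda^2-1)}$$
satisfies $\Theta\omega\Theta\approx\sum_{\alpha\in A_u}X^\alpha(X^\alpha)^*$ for every $u$. For small $\eta$, (3.2) holds with $\Xi_\alpha=X^\alpha$, and the machine halts.

Finally, suppose that a classical mechanism has positive score. By additivity, so does one of its one-dimensional blocks. By linearity, we may assume that the response selects a single label in each $B_u$. Each $X^\alpha$ is then either zero or a common scalar of size at least $m^{-1/2}$. By (3.2), every question selects an answer, and no selected answers conflict. Thus the game has a perfect strategy with $d=1$.

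Therefore the machine halts if and only if the game has a perfect strategy with $d=1$ or the guessing problem has a quantum advantage. The first alternative can be checked by a finite search, so the second is undecidable. ∎

## 5. Proof of Theorem 2.1

We now have no side information with which to test a mechanism. We instead force the states to define projections that nearly commute with a reference state, and test their second moments. Privacy requires these projections to be close together. We recover orthogonal projections from them by polynomial extrapolation.

For a graph $G$, possibly with multiple edges, define
$$\operatorname{def}(G)=\inf\operatorname*{avg}_{(u,v)\in E(G)}\sum_{c\in\mathbb Z_3}\operatorname{tr}M_c^uM_c^v.$$
Here $\operatorname{tr}$ is the normalized trace. The infimum is over all dimensions and all projective measurements $(M_c^u)_{c\in\mathbb Z_3}$ attached to the vertices.

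**Theorem 5.1** (Culf and Mastel [7]). *There are $\gamma_0>0$ and an algorithm that converts a Turing machine into a graph $G$ such that $\operatorname{def}(G)=0$ if the machine halts, and $\operatorname{def}(G)\ge\gamma_0$ otherwise.*

This is their result on 3-coloring in the assignment model. We have expanded the succinct description and replaced rational edge weights by multiple edges.

**Construction.**—Put $q=1/(\lambda+1)<1/2$ and $\kappa=\lambda-\lambda^{-1}$. We distinguish two cases:

- Case I: $q\le1/3$. Put $p=3q$.
- Case II: $q>1/3$. Put $p=3(1-2q)$.

In both cases $0<p\le1$. Add a reference vertex $o$ to $G$. The letters are $0$ and the tuples $(u,c,j,t)$, where $u$ is a vertex, $c\in\mathbb Z_3$, $j\in\{1,2\}$ and $t\in\{q/10,2q/10,\dots,5q/10\}$. To each edge $e=(u,v)$ we associate the ordered list of the 90 letters belonging to $u$, $v$ and $o$.

For any mechanism, restrict to the support of $\rho_0$ and define $E_x$ by
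$$\rho_x=\rho_0^{1/2}(\lambda^{-1}I+\kappa E_x)\rho_0^{1/2}\qquad(x\ne0).\tag{5.1}$$
Then $0\le E_x\le I$ and $\operatorname{Tr}\rho_0E_x=q$. Let $J_e$ be the $90\times90$ matrix of the numbers
$$\langle E_x,E_y\rangle=\operatorname{Tr}\rho_0^{1/2}E_x\rho_0^{1/2}E_y,$$
where $x,y$ run through the list of $e$. Its diagonal entries are at most $q$.

We next build a mechanism from measurements $M^u$ on $\mathbb C^d$. Set $M_0^o=I$ and $M_1^o=M_2^o=0$. In each of $\mathbb C^3$ and $\mathbb C^2$, let $e_a$ be the standard basis vectors, fix a real unit vector $w$, and put
$$\Pi_a(t)=\frac{(w+\mathrm it\,e_a)(w+\mathrm it\,e_a)^*}{1+t^2}.$$
This is a rank-one projection at distance at most $t$ from $ww^*$ in operator norm. On $(\mathbb C^3\otimes\mathbb C^d)\oplus\mathbb C^2$, define
$$\rho_0=\frac p{3d}I\oplus\frac{1-p}2I,\qquad E_{u,c,j,t}=\Big(\sum_{b\in\mathbb Z_3}\Pi_{c+j+b}(t)\otimes M_b^u\Big)\oplus\begin{cases}0&\text{in Case I},\\\Pi_j(t)&\text{in Case II}.\end{cases}\tag{5.2}$$
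The second summand is omitted if $p=1$.

The $E_x$ are projections commuting with $\rho_0$. They satisfy $\operatorname{Tr}\rho_0E_x=q$ and $\|E_x-E_y\|\le q$. Since $\kappa q=(\lambda-1)/\lambda$, we have $\lambda^{-1}I+\kappa E_x\le\lambda(\lambda^{-1}I+\kappa E_y)$. Hence (5.1) defines a mechanism.

Apply (5.2) to a single edge, with $d=6$ and diagonal measurements listing its six proper colorings. Call the resulting 90-tuple the *model*, and denote its matrix $J_e$ by $\Gamma$. The diagonal entries of $\Gamma$ equal $q$.

If $\operatorname{def}(G)=0$, then mechanisms of the form (5.2) make all $J_e$ arbitrarily close to $\Gamma$. Indeed, take nearly optimal measurements and form the direct sum over all six permutations of the colors. The numbers $\operatorname{tr}M_b^yM_{b'}^{y'}$, for $y,y'\in\{u,v,o\}$, then approach those of the model, and $J_e$ is an affine function of them.

**Decoding.**—Let $\tau$ be a tracial state on a finite-dimensional $C^*$-algebra. Call a 90-tuple $(E_i)$ in this algebra *admissible* if $0\le E_i\le I$ and $\tau(E_i)=q$. Its *Gram matrix* is $(\tau(E_iE_j))$.

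For $y\in\{u,v,o\}$, let $F^y_{c,j}(t)$ be the polynomial of degree at most two that equals $(1+t^2)E_{y,c,j,t}$ at the first three values of $t$. Let $F^y_{c,j}$ be its coefficient of $t^2$. Put
$$Q_c^y=F^y_{c-1,1}\ \text{ in Case I},\qquad Q_c^y=I-F^y_{c,1}-F^y_{c,2}\ \text{ in Case II}.$$
In the model, $Q_c^y=(\sum_be_{c+b}e_{c+b}^*\otimes M_b^y)\oplus0$ in both cases. Using spectral projections, define
$$R=1\Big[\sum_cQ_c^o>\tfrac12\Big],\qquad Y^y=R(Q_1^y-Q_2^y)R,$$
$$P_1^y=1[Y^y>\tfrac12],\qquad P_2^y=1[Y^y<-\tfrac12],\qquad P_0^y=R-P_1^y-P_2^y.$$
The $P_c^y$ are mutually orthogonal projections with sum $R$.

**Lemma 5.2.** *Along any sequence of admissible tuples whose Gram matrices tend to $\Gamma$, we have $\tau(R)\to p$ and $\sum_c\tau(P_c^uP_c^v)\to0$.*

*Proof.* Write $A\sim B$ if $\tau((A-B)^*(A-B))\to0$. All operators below are uniformly bounded, so $\sim$ respects sums and products. If $A$ and $B$ are fixed affine combinations of the $E_i$, then $\tau(AB)$ tends to its value in the model. In particular, every affine relation of the model holds up to $\sim$.

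Since $0\le E_i-E_i^2\le I$ and $\tau(E_i-E_i^2)\to0$, we have $E_i^2\sim E_i$. Also, $F^y_{c,j}(t)\sim(1+t^2)E_{y,c,j,t}$ at all five values of $t$. Hence the polynomial $F^y_{c,j}(t)^2-(1+t^2)F^y_{c,j}(t)$, of degree at most four, is $\sim0$ at five points. Its coefficient of $t^4$ gives $(F^y_{c,j})^2\sim F^y_{c,j}$.

If $A,B$ are Hermitian with $A^2\sim A$ and $B^2\sim B$, then $\tau((AB)^*AB)=\tau(AB)+o(1)$. Thus $F^y_{c,1}F^y_{c,2}\sim0$, and so $(Q_c^y)^2\sim Q_c^y$ in both cases. For the same reason, $Q_c^yQ_{c'}^y\sim0$ when $c\ne c'$.

For all real $s$,
$$|1[s>\tfrac12]-s|\le2|s^2-s|,\qquad|1[s>\tfrac12]-\tfrac12(s^2+s)|\le2|s^3-s|.$$
The first inequality gives $R\sim\sum_cQ_c^o$, and the model relations give $\sum_cQ_c^o\sim\sum_cQ_c^y$. Hence $Y^y\sim Q_1^y-Q_2^y$ and $(Y^y)^3\sim Y^y$. The second inequality, applied to $\pm Y^y$, now gives $P_c^y\sim Q_c^y$ for all $c$. The assertions follow from the values in the model. ∎

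For a Hermitian matrix $\Delta$, put $g(\Delta)=\operatorname{Tr}\Delta\rho_0^{-1/2}\Delta\rho_0^{-1/2}$. The function $\sqrt g$ is a norm.

**Lemma 5.3.** *There is $\gamma>0$, depending only on $\varepsilon$, such that from $G$ one can compute vectors $z_1,\dots,z_M\in\mathbb Q^n$, each with coordinate sum zero, with the following properties.*

1. *If $\operatorname{def}(G)=0$, then some mechanism whose states commute with $\rho_0$ satisfies $g(\rho_{z_v})\ge1$ for all $v$.*
2. *If $\operatorname{def}(G)\ge\gamma_0$, then every mechanism satisfies $\operatorname{avg}_vg(\rho_{z_v})\le1-2\gamma$.*

*Proof.* Let $\mathcal K$ be the set of Gram matrices of admissible tuples that satisfy
$$\sum_c\tau(P_c^uP_c^v)\ge\gamma_0\tau(R).$$
Taking direct sums shows that $\mathcal K$ is convex. By Lemma 5.2, its closure does not contain $\Gamma$. Hence some real symmetric matrix $B$, independent of $G$, satisfies
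$$\operatorname{Tr}B(\Gamma-H)\ge2\qquad(H\in\mathcal K).\tag{5.3}$$

Suppose that $\operatorname{def}(G)\ge\gamma_0$, and take any mechanism. We use the cut-off argument of [10, 11]. Let $\Omega_s=1[\rho_0>s]$ for $s>0$. Consider the direct sum of the matrix algebras on the ranges of the finitely many distinct non-zero $\Omega_s$, with the tracial state $\tau(A)=\int_0^\infty\operatorname{Tr}A_s\,ds$. Put $\tilde E_x=(\Omega_sE_x\Omega_s)_s$. Then $0\le\tilde E_x\le I$ and $\tau(\tilde E_x)=q$.

In an eigenbasis of $\rho_0$, with eigenvalues $a_i$,
$$\langle E_x,E_y\rangle-\tau(\tilde E_x\tilde E_y)=\sum_{i,j}\sqrt{\min(a_i,a_j)}\ |\sqrt{a_i}-\sqrt{a_j}|\,(E_x)_{ij}(E_y)_{ji}.$$
By the Cauchy–Schwarz inequality, the absolute value of this difference is at most
$$\tau(\tilde E_y^2)^{1/2}\big(2\operatorname{Tr}\rho_0E_x^2-2\langle E_x,E_x\rangle\big)^{1/2}\le\sqrt{2(q-\langle E_x,E_x\rangle)}.\tag{5.4}$$

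Decode the $\tilde E_x$ on each edge. The projection $R$ is the same for all edges, and $P_c^u$ does not depend on the edge containing $u$. The corner cut out by $R$ is a direct sum of matrix algebras. Hence
$$\operatorname*{avg}_{(u,v)}\sum_c\tau(P_c^uP_c^v)\ge\gamma_0\tau(R).$$
Thus the direct sum of these tuples over all edges, with the averaged trace, has a Gram matrix $H\in\mathcal K$.

Put $J=\operatorname{avg}_eJ_e$ and $\zeta=\operatorname{Tr}(\Gamma-J)\ge0$. By (5.4) and concavity, every entry of $J-H$ has absolute value at most $\sqrt{2\zeta}$. So (5.3) gives
$$\operatorname{Tr}B(\Gamma-J)\ge2-K_0\sqrt\zeta\ge1-K_0^2\zeta/4,$$
where $K_0$ depends only on $B$. Choose $K_1\ge K_0^2/4$ such that $W=B+K_1I$ is positive definite. Then $\operatorname{Tr}W(\Gamma-J)\ge1$.

Subtract $q^2$ from every entry of $\Gamma,J_e,J$ to obtain $\Gamma',J_e',J'$. These matrices are positive semi-definite, being the corresponding matrices for $E_x-qI$. Moreover, $\Gamma'\ne0$. With $3\gamma=1/\operatorname{Tr}W\Gamma'$, we have
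$$\operatorname{Tr}WJ'\le(1-3\gamma)\operatorname{Tr}W\Gamma'.$$

Choose a real orthonormal basis in which $W^{1/2}\Gamma'W^{1/2}$ has constant diagonal. Apply $W^{1/2}$ to this basis and rescale by a common factor. We obtain $c_1,\dots,c_{90}$ with
$$\kappa^2c_k^\top\Gamma'c_k=1,\qquad\operatorname*{avg}_k\kappa^2c_k^\top J'c_k\le1-3\gamma.$$
The entries of $J'$ are uniformly bounded. We can therefore perturb the $c_k$ to rational vectors for which each of the first quantities exceeds $1$, while the average is at most $1-2\gamma$. These finitely many vectors depend only on $\varepsilon$ and are built into the algorithm.

For each edge $e$ and each $k$, let $z$ have the entries of $c_k$ on the list of $e$, minus their sum on the letter $0$, and zeros elsewhere. By (5.1), $g(\rho_z)=\kappa^2c_k^\top J_e'c_k$. This proves property 2. Property 1 follows from (5.2), since all $J_e$ can be made close to $\Gamma$. ∎

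The last ingredient compares $g$ with the divergences uniformly in the dimension. It is proved in the Appendix.

**Lemma 5.4.** *Let $\beta>1$. Let $\sigma,\sigma'$ be density matrices between $\beta^{-1}\rho_0$ and $\beta\rho_0$, and put $g=g(\sigma-\sigma')$. Then*
$$D(\sigma\|\sigma')\le\beta g/2,\qquad C(\sigma,\sigma')\le\beta^2g/8.$$
*If $\sigma-\sigma'$ commutes with $\rho_0$, then also $D(\sigma\|\sigma')\ge g/(2\beta)$ and $C(\sigma,\sigma')\ge g/(8\beta)$.*

*Proof of Theorem 2.1.* Take $G$ from Theorem 5.1 and the $z_v$ from Lemma 5.3. Fix a rational $\beta>1$ with $\beta^3(1-2\gamma)\le1-\gamma$. For a sufficiently small rational $\nu>0$, depending only on $\beta$ and $\varepsilon$, every probability vector $P$ with $P(0)\ge1-2\nu$ satisfies $\beta^{-1}\rho_0\le\rho_P\le\beta\rho_0$.

Let $P_*$ be the mixture of the point mass at $0$ and the uniform distribution, with weights $1-\nu$ and $\nu$. Below, the rational $\delta>0$ is chosen so that all listed vectors are probability vectors with $P(0)\ge1-2\nu$.

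For the first two objective functions, list the vectors $P_*\pm\delta z_v$. Their mean is $P_*$. Lemmas 5.3 and 5.4 give the assertion with $r=\delta^2/(2\beta)$.

For the third, note that $\sqrt{g(\rho_z)}\le\lambda\sum_x|z(x)|$. Choose an integer $K\ge1+2\lambda\max_v\sum_x|z_v(x)|$, and list
$$P_*+\delta(Kv\,z_1+s\,z_v)\qquad(1\le v\le M,\ s\in\{0,1\}).$$
If the machine halts, use the mechanism in property 1 of Lemma 5.3. By the triangle inequality, the difference of the states for any two listed vectors has $g\ge\delta^2$. The objective is then at least $r=\delta^2/(8\beta)$. If the machine does not halt, bound the minimum by the average over the pairs with equal $v$. This average is at most $\beta^2\delta^2(1-2\gamma)/8\le(1-\gamma)r$. ∎

*Proof of Corollary 2.2.* In a given dimension, the largest Holevo information can be computed to any accuracy by a grid search. Indeed, mixing every state slightly with the maximally mixed state makes the privacy inequalities strict, and entropy has a computable modulus of continuity. A computable $d(n)$ would therefore distinguish the two cases of Theorem 2.1. ∎

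## 6. Conclusion

Optimization under quantum local differential privacy changes completely between two and three letters. With two letters, it reduces to the classical problem. With three, one cannot decide whether binary randomized response is optimal, and the dimension needed to beat it has no computable bound. For general alphabets, the standard entropic optima cannot be approximated within a fixed factor. Computable solutions such as those in [2, 5] are therefore possible only for restricted classes of problems.

Several questions remain. Theorem 1.3 uses quantum side information, whereas Theorems 1.5 and 2.1 let the alphabet grow. We do not know whether the latter two kinds of problem are uncomputable for $n=3$. Theorem 2.1 also does not settle the symmetric problem of maximizing the Holevo information about a uniformly distributed $X$ itself. Finally, our constant $\gamma$ is not explicit, and the best approximation ratio that an algorithm can achieve is unknown to us.

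## Appendix

*Proof of Lemma 3.3.* Put $G^y=(W_i^y(W_j^y)^*)_{i,j}$. As the response varies, these matrices range over all positive semi-definite matrices on $\mathbb C^N\otimes\mathbb C^d$ with $\sum_{y\in B_u}\operatorname{Tr}_{\mathbb C^N}G^y=I$ for each $u$. The score equals $\sum_{y,x}\operatorname{Tr}G^y(H_x^y\otimes\rho_x)$ for computable rational symmetric matrices $H_x^y$.

Choose an integer $K$ such that all $H_x^y+KI$ are positive definite. Let $\mathcal U$ be the group of signed permutation matrices of order $N$. For $y\in B_u$ and $U\in\mathcal U$, define
$$T_{(y,U),x}=c\,|u\rangle\langle u|\otimes U(H_x^y+KI)U^\top,$$
where $c$ normalizes the total trace. These matrices are diagonal if $N=1$.

An optimal analyst may first read $u$, and then use a POVM $(M_{y,U})$ with $y\in B_u$. Given such POVMs, put $G^y=N^{-1}\sum_UU^\top M_{y,U}U$, where $U$ acts on the first factor. These matrices satisfy the partial trace condition.

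Conversely, given $(G^y)$, put $M_{y,U}=N|\mathcal U|^{-1}UG^yU^\top$. These are POVMs because $\operatorname{avg}_UUAU^\top=(\operatorname{Tr}A/N)I$, and they reproduce $G^y$. Hence $\Phi_T(\rho)=cN(Kn|Q|+\text{maximum score})$. ∎

*Proof of Lemma 5.4.* For $0<s<1$ and $a,b>0$, the standard integral formula for a fractional power gives
$$sa+(1-s)b-a^sb^{1-s}=\int_0^\infty\frac{(a-b)^2}{a+tb}\,d\mu_s(t),\qquad d\mu_s(t)=\frac{\sin\pi s}\pi\,\frac{t^s\,dt}{(1+t)^2}.$$
Put $\Delta=\sigma-\sigma'$, and let $\mathsf L$ and $\mathsf R$ denote left and right multiplication. Expanding in eigenbases of $\sigma$ and $\sigma'$ gives
$$1-\operatorname{Tr}\sigma^s\sigma'^{\,1-s}=\int_0^\infty\operatorname{Tr}\big[\Delta\,(\mathsf L_\sigma+t\mathsf R_{\sigma'})^{-1}(\Delta)\big]\,d\mu_s(t).$$
Since inversion reverses the operator order, replacing both subscripts by $\rho_0$ changes the integral by a factor between $\beta^{-1}$ and $\beta$.

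Evaluate the new integral in an eigenbasis of $\rho_0$, with eigenvalues $a_i$, and symmetrize in the two indices. With $h_{ij}=\frac12|\log(a_i/a_j)|$, it equals
$$\sum_{i,j}\frac{|\Delta_{ij}|^2}{2\sqrt{a_ia_j}}\cdot\frac{\sinh(sh_{ij})\sinh((1-s)h_{ij})}{\sinh^2h_{ij}},$$
where the last ratio means $s(1-s)$ if $h_{ij}=0$. By convexity of $\sinh$ on $[0,\infty)$, this sum is at most $s(1-s)g/2$. Equality holds if $\Delta$ commutes with $\rho_0$.

Dividing by $1-s$ and letting $s\to1$ gives the bounds on $D$. Maximizing over $s$ gives $1-e^{-C}\le\beta g/8$, and $1-e^{-C}\ge g/(8\beta)$ in the commuting case. Finally, $1-e^{-C}\le C\le e^C(1-e^{-C})$, and $e^C\le\beta$ by operator monotonicity of fractional powers. ∎
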